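# Hidden Perturbations and Noisy Feedback Make Multi-Agent Optimization Approximately Truthful Without Payments

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zeroth-order feedback methods minimize an average of local costs by perturbing the joint action and collecting each agent's measurement of its own cost. They rely on honest reports, although an agent profits from exaggerating. We show that honesty can be obtained without payments, up to an arbitrarily small gain from lying. We assume that obedient controllers apply the actions, that the perturbations are hidden from the agents, that measurements carry independent noise of known law, and that agents do not collude. For smooth Lipschitz convex costs with a quadratic regularizer and smooth log-concave noise, we give an algorithm with one-bit reports. It finds the social optimum to any small accuracy $\rho$, and a unilateral deviation gains $O(\rho)$, for any number $n\ge2$ of agents. For Gaussian noise and a fixed condition number, its sample complexity matches the lower bound for honest agents up to logarithms. The guarantee is impossible if measurements are exact or if an agent sees its own perturbation, and it cannot be extended to pairs of agents. For bounded Lipschitz nonconvex costs on a compact convex set and Gaussian noise, we characterize the continuous decision rules that can be approximately implemented. In particular, a near-global optimum can be implemented in approximately dominant strategies, though without an efficient rate.**

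## I. INTRODUCTION

We study the multi-agent problem

$$\min_{x=(x^1,\dots,x^n)}\ f(x)=\frac1n\sum_{i=1}^n f_i(x^1,\dots,x^n),\tag{1}$$

in which every local cost $f_i$ depends on the joint action and can be measured only by agent $i$. Tang, Ren and Li [1], [2] solve (1) by zeroth-order feedback optimization (ZFO). The joint action is perturbed at random, each agent announces the change in its cost, and the announcements are correlated with the perturbation to estimate the gradient.

The agents in [1], [2] are cooperative by assumption. Yet (1) is of interest precisely when their interests conflict, as with turbines that share the wind or users who share a network. An agent that doubles its announcements doubles its weight in (1), and it behaves exactly like an honest agent with cost $2f_i$. Classical results suggest that this cannot be repaired without money, since on rich preference domains the nontrivial strategy-proof rules are dictatorial [3]–[5].

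Those results let an agent claim any cost function. In feedback optimization, a claim has to be supported by answers to experiments. An agent that cannot see the experiment, and observes its effect only through noise, can appear less sensitive than it is but cannot appear more sensitive. We show that this restriction is enough to make cooperation approximately self-enforcing.

### A. Our Contributions

First, we propose *Blind-Vote ZFO*, in which an agent reports only which of two hidden actions seemed worse. Consider smooth Lipschitz convex costs with a quadratic regularizer, under the information assumptions of Section II. Sincere voting then yields the optimum to accuracy $\rho$. A unilateral deviation gains at most $O(\rho)$, even if it is adaptive and uses full knowledge of all the costs. Up to the same error, the deviator loses in proportion to the squared distance by which it moves the outcome (Theorem 1).

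Second, we show that this guarantee costs few additional samples. With Gaussian noise of level $\sigma$, dimension $d$ and fixed curvature constants, the algorithm takes $\tilde O(d^2\sigma^2/(n\rho^4))$ rounds. Honest agents need this many, up to logarithms (Proposition 1). We also prove that noise, hidden perturbations and the absence of collusion are each necessary (Proposition 2).

Third, we determine what can be implemented for bounded Lipschitz costs on a compact convex set under Gaussian noise. A continuous decision rule is approximately implementable if and only if no agent gains by replacing $f_i$ with $wf_i+c$, where $|w|\le1$ (Theorem 2). This covers global minimization of a nonconvex average to any accuracy (Corollary 2).

### B. Related Work

*a) Zeroth-order optimization:* The model and the two-point scheme come from [1]. The extension [2] treats noise and constraints, with honest agents. We use the spherical estimator of [6], and our sample lower bound adapts the argument of [7]. Secret excitation is used to expose lying sensors in dynamic watermarking [8], where a plant model is available. The randomness of zeroth-order estimators is used for privacy in [9].

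*b) Truthful optimization:* Groves payments [10] implement the social optimum. Payment schemes have been developed for bandit feedback [11] and for distributed algorithms [12], [13]. Our consistency checks resemble the gradient filter of [12]. Without payments, differential privacy gives approximate truthfulness by limiting each agent's influence [14]–[16], so accuracy is traded against incentives or requires a large population. Here both errors tend to zero even for two agents, under a different information structure. Other routes link many independent decisions under a known prior [17], or send decoy signals to ambiguity-averse agents [18]. We have one decision, no prior, and agents who minimize expected cost. The closest theory is mechanism design with verification [19], [20], which postulates a limit on lies or an oracle that detects them. We derive the set of feasible lies from the measurement process.

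*c) Noisy comparisons:* Edgeworth proposed comparing utilities in units of just noticeable differences, and [21] axiomatizes this. In probabilistic voting, noisy sincere votes lead to weighted utilitarian outcomes [22]. These ideas underlie our treatment of sincere agents. Two others underlie our treatment of deviations: regression on an isotropic Gaussian design recovers a direction through an unknown link function [23], and misreporting cannot create information [24]. We are not aware of earlier work that obtains an implementation theorem for (1) from these facts.

### Notation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathbf f=(f_1,\dots,f_n)$, and $(g,\mathbf f_{-j})$ for the profile with $f_j$ replaced by $g$. The letter $C$ denotes positive constants that depend only on the noise density.

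## II. PROBLEM FORMULATION

There are $n\ge2$ agents, with action blocks $x^i\in\mathbb R^{d_i}$ and $d=\sum_i d_i\ge n$. A *protocol* runs for a bounded number of rounds and returns a joint action $\hat x$. Agent $i$ wants to minimize $\mathbb E f_i(\hat x)$. Costs incurred during the experiments are not counted, and there are no payments. Information is distributed as follows.

1) **Obedient controllers.** Each block is set by a controller that follows the protocol. The controllers communicate privately over a connected network. Thus actions are enforceable, while costs are private.

2) **Noisy private readings.** In round $t$ the controllers apply a joint action $a_t$, and agent $i$ alone reads
$$y_{i,t}=f_i(a_t)+\sigma\xi_{i,t}.$$
The $\xi_{i,t}$ are independent with a known density $p$, and $\sigma>0$ is known.

3) **Hidden actions and no collusion.** An agent sees its own readings and whatever the protocol announces. It has no other access to $a_t$, including its own block, or to the other agents' readings and reports.

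4) **Arbitrary reports.** A *strategy* is any measurable, possibly randomized, rule that turns what an agent has seen into reports. It may depend on the entire profile $\mathbf f$.

The protocol prescribes a *sincere* strategy for each agent. In our protocols it uses only the readings. In Proposition 2 and in the necessity part of Theorem 2, it may also depend on the agent's own cost function.

**Definition 1.** A protocol is *$\delta$-truthful* on a class of profiles if, at every profile in the class, no agent can lower its expected cost by more than $\delta$ by deviating while the others are sincere. It is *$\delta$-dominant* if this holds whatever strategies the others use.

### A. An Example: A Wind Farm with Several Owners

In the wind farm problem of [1], $-f_i$ is the power of turbine $i$, and upstream turbines give up power for the benefit of those downstream. Suppose that the turbines have different owners, who have agreed to a common control system but keep their own meters. A downstream owner wants to overstate its wake losses, and an upstream owner wants to overstate the cost of curtailment. Our model applies if the owners cannot observe the test inputs except through their noisy meters. Wake models need not be convex, so the relevant results for this example are those of Section V.

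## III. ALGORITHM

In Sections III and IV the target is the minimizer $x^*$ of

$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2 .$$

The regularizer is public. The costs are $L$-smooth with $0<\mu\le L$, and we put $\kappa=L/\mu$.

### A. Preliminaries on Gradient Estimation from Votes

The subroutine $\mathrm{Poll}(x)$ consists of $m$ trials of two rounds each. In trial $t$, the controllers draw $z_t$ uniformly from the unit sphere and apply $x+uz_t$ and then $x-uz_t$. Each agent casts a vote $r_{i,t}\in\{-1,1\}$, and a missing vote counts as $0$. The sincere vote is $+1$ exactly when the first reading is the larger. The poll returns

$$g_i=\frac{d}{\alpha u m}\sum_{t=1}^m r_{i,t}z_t,\qquad \alpha=\frac4\sigma\int p^2 .\tag{2}$$

Lemma 3 will show that, whatever agent $i$ does, $g_i$ is close to $w\nabla f_i(x)$ for some $w\in[-1,1]$, and that sincere voting gives $w=1$. The direction is fixed because the agent learns about $z_t$ only through its cost. The weight is capped because the sincere vote is already the best test of which action was worse.

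### B. Our Proposed Algorithm

A constant weight $w\in[0,1)$ cannot help an agent. However, a deviator can vary its weight from poll to poll, or make it negative. The algorithm has one check for each possibility.

For a set $S$ of agents, $\mathrm{Descent}(S)$ starts at $x_0=0$. For $k=0,\dots,K$, it obtains $(g_{i,k})_{i}$ from $\mathrm{Poll}(x_k)$ and sets

$$x_{k+1}=x_k-\frac1{2L}\Big(\mu x_k+\frac1n\sum_{i\in S}g_{i,k}\Big).\tag{3}$$

It returns $x_K$. We write $\Delta_k=x_k-x_{k-1}$.

---

**Algorithm 1: Blind-Vote ZFO**

**Require:** Lipschitz constant $G$, tolerance $\gamma$, radius $u$, integers $m,K,M$.

1. Run $\mathrm{Descent}(\{1,\dots,n\})$, and put $\bar x=x_K$ and $\bar g_i=g_{i,K}$. Flag agent $i$ if, for some $1\le k\le K$,
$$\big\|\Delta_k-\tfrac1L(g_{i,k}-g_{i,k-1})\big\|>\|\Delta_k\|+2n\gamma/L.\tag{4}$$

2. If nobody is flagged and $n<2\kappa$, do the following for each $i$. Run Descent without agent $i$, and call the result $\bar x_{-i}$. If $\bar x_{-i}\ne\bar x$, let $v_i$ be the unit vector from $\bar x$ toward $\bar x_{-i}$, and poll at $\bar x+\frac lM(\bar x_{-i}-\bar x)$ for $l=1,\dots,M$. Flag $i$ if one of these polls returns $g_i$ with
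$$\langle g_i,v_i\rangle<\langle\bar g_i,v_i\rangle-2n\gamma.\tag{5}$$

3. If nobody is flagged, let $\tilde x=\bar x$. Otherwise, let $\tilde x$ be the result of Descent with the unflagged agents.

4. Output the projection $\hat x$ of $\tilde x$ onto the ball of radius $2G/\mu$ about the origin.

---

The only sanction for a flagged agent is that its votes are ignored.

*Remark 1.* One controller can draw the perturbations of a poll in advance, distribute their blocks, and collect the votes afterwards. If a message of any length crosses the network within $B$ steps, this adds $2B$ steps per poll. The analysis remains valid if each trial is made public once its votes have been cast.

## IV. CONVERGENCE AND INCENTIVE ANALYSIS

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $L$-smooth.

**Assumption 2.** The density $p$ is positive, log-concave and $C^3$, and its first three derivatives are integrable.

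Gaussian and logistic noise satisfy Assumption 2. For a sufficiently small $c_p>0$ that depends only on $p$, let

$$\rho_0=\min\Big\{\frac G{n\mu},\ \frac{c_p}{\sqrt d}\Big(\frac G\sigma+\frac{G^3}{L\sigma^2}\Big)^{-1}\Big\}.$$

**Theorem 1** (Main result)**.** *Let Assumptions 1 and 2 hold, let $0<\rho\le\rho_0$, and set*

$$\gamma=\frac{\mu\rho}{100\kappa},\quad u=\frac\gamma{4L},\quad K=\Big\lceil2\kappa\ln\frac G\gamma\Big\rceil,\quad M=\Big\lceil\frac{4\kappa}n\Big\rceil,$$

$$\ell=\ln\frac{320(n+1)\kappa(K+1)G^2}{\mu^2\rho^2},\qquad m=\Big\lceil\frac{24d^2\ell}{n\alpha^2u^2\gamma^2}\Big\rceil .$$

*Then Algorithm 1 has the following properties.*

*1) If all agents are sincere, then $\mathbb E\|\hat x-x^*\|^2\le\rho^2$.*

*2) If agent $j$ uses any strategy and the others are sincere, then*

$$\mathbb E f_j(\hat x)\ \ge\ f_j(x^*)+\frac{n\mu}{12}\,\mathbb E\|\hat x-x^*\|^2-G\rho.\tag{6}$$

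*In particular, the algorithm is $2G\rho$-truthful.*

*3) The number of rounds is at most*

$$C\kappa^8\,\frac{d^2\sigma^2}{n\mu^2\rho^4}\,\ln^2\frac{\kappa G}{\mu\rho}.\tag{7}$$

**Corollary 1** (No regularizer)**.** *Let Assumptions 1 and 2 hold, and suppose that (1) has a minimizer of norm at most $R$. For every $\epsilon>0$ there is an $\epsilon$-truthful protocol whose sincere output satisfies $\mathbb E f(\hat x)\le\min f+\epsilon$. Its number of rounds is polynomial in $d$ and $1/\epsilon$.*

*Proof.* Take $\mu=\min\{L,\epsilon/R^2\}$ and $\rho=\min\{\rho_0,\epsilon/(2G)\}$. Then $\mathbb Ef(\hat x)\le f(x^*)+G\rho\le\min f+\mu R^2/2+G\rho$. □

**Proposition 1** (Sample lower bound)**.** *Let the noise be standard Gaussian and $\rho\le G/(5\mu)$. Consider a method that receives all readings faithfully and has no other access to the costs. If it achieves $\mathbb E\|\hat x-x^*\|^2\le\rho^2$ for all profiles satisfying Assumption 1, then it needs at least $d^2\sigma^2/(2500\,n\mu^2\rho^4)$ rounds.*

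**Proposition 2** (Necessity of the information assumptions)**.** *Modify the model in one of the following ways:*

- *(a) the readings are exact;*
- *(b) agent 1 observes its own block of each applied action;*
- *(c) the noise is Gaussian, and agents 1 and 2 can share readings and deviate jointly.*

*Suppose that a protocol achieves $\mathbb E\|\hat x-x^*\|\le G/(14n\mu)$ under sincere play for all profiles satisfying Assumption 1. Then at some such profile there is a deviation that lowers each deviator's expected cost by at least $G^2/(49n\mu)$, regardless of the number of rounds.*

Theorem 1 is proved in Appendix I, and the propositions in Appendix II. Several comments follow.

1) **Agents are not indifferent.** Approximate truthfulness can hold merely because no report matters. That is not the case here. By (6), every unilateral deviation that does at least as well as sincerity satisfies $\mathbb E\|\hat x-x^*\|^2\le24G\rho/(n\mu)$, so it also leads close to the optimum.

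2) **The cost of self-interest.** For Gaussian noise, (7) is optimal in $d$, $n$, $\sigma$ and $\rho$ up to logarithms, even in comparison with honest agents who send real numbers. We have not optimized the power of $\kappa$.

3) **Unequal sensors.** An agent with noise level $\sigma_i$ is equivalent to one with level $\sigma$ and cost $\sigma f_i/\sigma_i$. If the rescaled costs satisfy Assumption 1, Theorem 1 applies to them without knowledge of the $\sigma_i$. The resulting weights are those of [21]. In particular, an agent that secretly owns a better sensor receives a larger weight.

## V. NONCONVEX COSTS AND GENERAL DECISION RULES

Let $X\subset\mathbb R^d$ be compact and convex, and let all actions lie in $X$. Let $\mathcal C$ be the set of $G$-Lipschitz functions $X\to[-H,H]$, with the supremum norm. A *rule* is a continuous map $\Psi$ from $\mathcal C^n$ to the probability measures on $X$, equipped with the 1-Wasserstein distance. A protocol *$\delta$-approximates* $\Psi$ if, for every $\mathbf f$, the law of its sincere output is within $\delta$ of $\Psi(\mathbf f)$.

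We call $g\in\mathcal C$ an *attenuation* of $h\in\mathcal C$ if $g=wh+c$ for constants $w\in[-1,1]$ and $c\in\mathbb R$.

**Theorem 2** (Characterization)**.** *For Gaussian noise and any rule $\Psi$, the following are equivalent.*

*(i) For every $\delta>0$, some $\delta$-truthful protocol $\delta$-approximates $\Psi$.*

*(ii) For every $\mathbf f$, every $j$ and every attenuation $g$ of $f_j$,*
$$\int f_j\,d\Psi(\mathbf f)\le\int f_j\,d\Psi(g,\mathbf f_{-j}).$$

*(iii) For every $\delta>0$, some $\delta$-dominant protocol $\delta$-approximates $\Psi$, and its sincere strategy is to forward each reading.*

Ordinary strategy-proofness requires the inequality in (ii) for every $g\in\mathcal C$. Hidden noisy experiments reduce this infinite-dimensional family of lies to two parameters.

**Corollary 2** (Global optimum)**.** *For Gaussian noise and every $\delta>0$, there is a $\delta$-dominant protocol whose sincere output satisfies $\mathbb E f(\hat x)\le\min_X f+\delta$ for all $\mathbf f\in\mathcal C^n$.*

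Both results are proved in Appendix III. The proof uses compactness and gives no explicit bound on the number of rounds.

## VI. CONCLUSION

When perturbations are hidden and readings are noisy, an agent acting alone cannot overstate its cost. We used this to solve the convex cooperative problem with self-interested agents and no payments, and to characterize the continuous rules that can be approximately implemented under Gaussian noise. Open questions include exact truthfulness in finitely many rounds, efficient truthful computation of stationary points of nonconvex costs, the optimal dependence on $\kappa$, and which objectives remain implementable under collusion.

## APPENDIX I: PROOF OF THEOREM 1

We begin with a single vote. For measurable $\phi:\mathbb R^2\to[-1,1]$ and independent $\xi,\xi'\sim p$, define

$$V(c,s)=\mathbb E\,\phi(c+s+\sigma\xi,\ c-s+\sigma\xi').$$

The sincere rule is $\phi(y,y')=\operatorname{sign}(y-y')$.

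**Lemma 1.** *The partial derivatives of $V$ of order $k\le3$ are bounded by $C\sigma^{-k}$. Moreover $|\partial_sV(c,0)|\le\alpha$, and $\partial_sV(c,0)=\alpha$ for the sincere rule.*

*Proof.* Let $p_\sigma$ be the density of $\sigma\xi$. Then

$$V(c,s)=\iint\phi(y,y')\,p_\sigma(y-c-s)\,p_\sigma(y'-c+s)\,dy\,dy',$$

and the derivative bounds follow by differentiating the kernel. With $\chi=p_\sigma'/p_\sigma$,

$$\partial_sV(c,0)=\iint\phi(y,y')\,[\chi(y'-c)-\chi(y-c)]\,p_\sigma(y-c)\,p_\sigma(y'-c)\,dy\,dy'.$$

By log-concavity, $\chi$ is nonincreasing. The bracket is therefore nonnegative for $y>y'$ and nonpositive for $y<y'$, so the sincere rule maximizes the absolute value of the integral. For that rule, $V(c,s)=2\,\mathbb P(\sigma(\xi'-\xi)<2s)-1$, whose derivative at $s=0$ is $4\int p_\sigma^2=\alpha$. □

**Lemma 2.** *Consider one trial at $x$, and suppose that agent $i$'s vote $r$ has conditional mean $\phi(y,y')$ given its two readings. Let $w=\partial_sV(f_i(x),0)/\alpha\in[-1,1]$. Then*

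$$\Big\|\frac d{\alpha u}\mathbb E[rz]-w\nabla f_i(x)\Big\|\le\frac\gamma2 .$$

*Proof.* Write $f_i(x\pm uz)=c(z)\pm s(z)$. Here $c$ is even, $s$ is odd, $|s|\le Gu$ and $|c-f_i(x)|\le Lu^2/2$. The vote depends on $z$ only through the readings, and $z$ is symmetric, so

$$\mathbb E[rz]=\mathbb E\Big[\tfrac12\big(V(c(z),s(z))-V(c(z),-s(z))\big)z\Big].$$

By Taylor's theorem and Lemma 1, the factor multiplying $z$ equals $\alpha ws(z)+R(z)$, where

$$|R|\le C\Big(\frac{|s|\,|c-f_i(x)|}{\sigma^2}+\frac{|s|^3}{\sigma^3}\Big)\le Cu^3\Big(\frac{GL}{\sigma^2}+\frac{G^3}{\sigma^3}\Big).$$

Since $\mathbb E\langle z,v\rangle^2=1/d$ for unit vectors $v$, we have $\|\mathbb E[Rz]\|\le\sup|R|/\sqrt d$. By the divergence theorem, as in [6], $\frac du\mathbb E[s(z)z]$ is the average of $\nabla f_i$ over the ball of radius $u$ about $x$. This average is within $Lu$ of $\nabla f_i(x)$. The total error is thus at most

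$$Lu\Big(1+C\sqrt d\,u\Big(\frac G\sigma+\frac{G^3}{L\sigma^2}\Big)\Big)\le2Lu=\frac\gamma2,$$

because $u\le\rho\le\rho_0$ and $c_p$ is small. □

From now on, fix $j$ and let all other agents be sincere. Agent $j$ may or may not be sincere. Call a poll at $x$ *accurate* if there are weights $w_i\in[-1,1]$, equal to $1$ for sincere agents, such that

$$\|g_i-w_i\nabla f_i(x)\|\le n\gamma\ \text{ for all } i,\qquad\Big\|\frac1n\sum_{i\ne j}\big(g_i-\nabla f_i(x)\big)\Big\|\le\gamma.\tag{8}$$

**Lemma 3.** *Given the preceding history, each poll is accurate with probability at least $1-2(n+1)e^{-\ell}$.*

*Proof.* We use the Bernstein form of [25, Theorem 3.4]. If $D_t$ are martingale differences in a Hilbert space with $\|D_t\|\le b$ and $\sum_t\mathbb E_{t-1}\|D_t\|^2\le v$, then

$$\mathbb P\Big(\Big\|\sum_tD_t\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).$$

Let $\mathbb E_{t-1}$ condition on everything before trial $t$. Under this conditioning, each agent's strategy reduces to a rule $\phi$. Lemma 2 then gives a weight $w_{i,t}$, which equals $1$ for a sincere agent. Put $w_i=\frac1m\sum_tw_{i,t}$.

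Let $S$ be a singleton or the set $\{i:i\ne j\}$, and let $\bar r_t=\frac1n\sum_{i\in S}r_{i,t}$. We claim that $\mathbb E_{t-1}\bar r_t^2\le2/n$. This is clear for a singleton. In the other case, the votes are independent given $z_t$. Since $V(c,0)=0$ for the sincere rule, their means are at most $CGu/\sigma\le d^{-1/2}\le n^{-1/2}$ in absolute value. The claim follows.

Take $D_t=\bar r_tz_t-\mathbb E_{t-1}[\bar r_tz_t]$, $b=2$, $v=2m/n$ and $a=m\zeta$, where $\zeta=\alpha u\gamma/(2d)$. We have $\zeta\le1/n$, because $\gamma\le G$ and $\alpha uG\le1$. The failure probability is therefore at most $2e^{-mn\zeta^2/6}\le2e^{-\ell}$.

Outside this failure event, $\frac1n\sum_{i\in S}g_i$ is within $\gamma/2$ of $\frac d{\alpha um}\sum_t\mathbb E_{t-1}[\bar r_tz_t]$. By Lemma 2, the latter is within $\gamma/2$ of $\frac1n\sum_{i\in S}w_i\nabla f_i(x)$. A union bound over the $n+1$ choices of $S$ gives (8). □

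The algorithm runs at most $2\kappa+2$ descents and at most $6\kappa$ further polls, hence at most $10\kappa(K+1)$ polls in all. Let $\mathcal E$ be the event that every poll is accurate. By Lemma 3,

$$\mathbb P(\mathcal E^c)\le\frac{\mu^2\rho^2}{16G^2}.\tag{9}$$

Define $F_w=F-\frac{1-w}nf_j$, the objective in which agent $j$ has weight $w$, and put $\beta=10\kappa\gamma=\mu\rho/10$.

**Lemma 4.** *On $\mathcal E$, the following hold.*

*1) No sincere agent is flagged.*

*2) If $j$ is not flagged in Step 1, then $\|\nabla F_0(\bar x)+\bar g_j/n\|\le\beta$.*

*3) Every run of Descent with all agents except $j$ returns a point $x$ with $\|\nabla F_0(x)\|\le\beta$.*

*4) $\hat x=\tilde x$.*

*Proof.* For convex $L$-smooth $f_i$, the map $x\mapsto x-\nabla f_i(x)/L$ is nonexpansive, and the directional derivative along a ray is nondecreasing. Together with (8), these facts rule out (4) and (5) for a sincere agent, wherever the polls are held. This proves 1).

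For 2), subtracting consecutive instances of (3) gives

$$\Delta_{k+1}=\Big(\frac12-\frac1{2\kappa}\Big)\Delta_k+\frac1{2n}\sum_{i}\Big(\Delta_k-\frac{g_{i,k}-g_{i,k-1}}L\Big).$$

For the terms with $i\ne j$, use nonexpansiveness and the second bound in (8). For the term $i=j$, use the fact that (4) does not hold. We obtain

$$\|\Delta_{k+1}\|\le\Big(1-\frac1{2\kappa}\Big)\|\Delta_k\|+\frac{2\gamma}L .$$

Let $e_k=2L\|\Delta_{k+1}\|=\|\mu x_k+\frac1n\sum_ig_{i,k}\|$. Since $e_0\le G+2\gamma$, induction gives

$$e_K\le\Big(1-\frac1{2\kappa}\Big)^KG+8\kappa\gamma\le9\kappa\gamma .$$

One more use of (8) proves 2). The same argument with $g_{j,k}$ replaced by $0$ proves 3).

Finally, $\tilde x$ is the result of a run covered by 2) or 3). Hence $\mu\|\tilde x\|\le9\kappa\gamma+G+2\gamma\le2G$, which proves 4). □

Let $W=[0,1]$ if $n<2\kappa$, and $W=[-1,1]$ otherwise. For $w\in W$, the function $F_w$ is $\mu/2$-strongly convex, because negative weights are allowed only when $L/n\le\mu/2$. Denote its minimizer by $x_w^*$.

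**Lemma 5.** *For $w\in W$, we have $f_j(x_w^*)\ge f_j(x^*)+\frac{n\mu}4\|x_w^*-x^*\|^2$.*

*Proof.* The case $w=1$ is trivial. Otherwise, add the inequalities $F(x_w^*)-F(x^*)\ge\frac\mu2\|x_w^*-x^*\|^2$ and $F_w(x^*)-F_w(x_w^*)\ge0$. The left sides sum to $\frac{1-w}n\big(f_j(x_w^*)-f_j(x^*)\big)$, and $0<1-w\le2$. □

The next lemma shows that an adaptive deviation does essentially no better than a constant weight.

**Lemma 6.** *On $\mathcal E$, there are $w\in W$ and $x'\in\mathbb R^d$ such that*

$$\|x'-x_w^*\|\le\frac\rho2,\qquad f_j(\hat x)\ge f_j(x')+\frac{n\mu}4\|\hat x-x'\|^2 .$$

*If $j$ is sincere, one can take $w=1$ and $x'=\hat x$.*

*Proof.* Note that $\rho/2=5\beta/\mu$ and that $F_0$ is $\mu$-strongly convex. If $j$ is flagged, Lemma 4 gives $\|\hat x-x_0^*\|\le\beta/\mu$, and we take $w=0$ and $x'=\hat x$.

Otherwise $\hat x=\bar x$. Let $\omega_0$ be the weight of agent $j$ in the poll that produced $\bar g_j$. If $\omega_0\in W$, then $\|\nabla F_{\omega_0}(\bar x)\|\le\beta+\gamma$, and so $\|\bar x-x^*_{\omega_0}\|\le3\beta/\mu$. We take $w=\omega_0$ and $x'=\bar x$. This case includes a sincere agent.

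It remains to treat $n<2\kappa$ and $\omega_0<0$. Here Step 2 was executed, and we take $w=0$. Let $D=\|\bar x_{-j}-\bar x\|$, and recall that $\|\bar x_{-j}-x_0^*\|\le\beta/\mu$. If $D\le4\beta/\mu$, then $x'=\bar x$ works.

Suppose that $D>4\beta/\mu$. By strong convexity and Lemma 4,

$$\mu D\le\langle\nabla F_0(\bar x_{-j})-\nabla F_0(\bar x),v_j\rangle\le2\beta+\langle\bar g_j,v_j\rangle/n,$$

so $\langle\bar g_j,v_j\rangle\ge n\mu D/2$. For $l=0,\dots,M$, let $b_l$ be the derivative of $f_j$ in direction $v_j$ at $\bar x+\frac lM(\bar x_{-j}-\bar x)$. Let $\omega_l$ be the weight of $j$ in the poll at that point. Since $j$ was not flagged by (5), the bounds (8) give

$$\omega_lb_l\ge n\mu D/2-3n\gamma\ge n\mu D/4 .$$

Hence $|b_l|\ge n\mu D/4$ for every $l$, and $b_0<0$. Smoothness gives $|b_{l+1}-b_l|\le LD/M\le n\mu D/4$, so the sign of $b_l$ never changes. Thus $b_M\le-n\mu D/4$, and convexity yields

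$$f_j(\bar x)\ge f_j(\bar x_{-j})-Db_M\ge f_j(\bar x_{-j})+\frac{n\mu}4D^2 .$$

We take $x'=\bar x_{-j}$. □

*Proof of Theorem 1.* Since $\|x^*\|\le G/\mu$, we always have $\|\hat x-x^*\|\le3G/\mu$. If all agents are sincere, Lemma 6 and (9) give $\mathbb E\|\hat x-x^*\|^2\le\rho^2/4+9\rho^2/16\le\rho^2$.

For (6), let $Z=f_j(\hat x)-f_j(x^*)-\frac{n\mu}{12}\|\hat x-x^*\|^2$. On $\mathcal E$, Lemmas 5 and 6 give

$$f_j(\hat x)-f_j(x^*)\ge\frac{n\mu}4\big(\|\hat x-x'\|^2+\|x_w^*-x^*\|^2\big)-\frac{G\rho}2 .$$

We also have

$$\|\hat x-x^*\|^2\le3\big(\|\hat x-x'\|^2+\rho^2/4+\|x_w^*-x^*\|^2\big).$$

Since $n\mu\rho\le G$, it follows that $Z\ge-\frac9{16}G\rho$ on $\mathcal E$. Off $\mathcal E$ we have $Z\ge-3nG^2/\mu$, which by (9) contributes at least $-\frac3{16}G\rho$ to $\mathbb EZ$. This proves (6). Under sincere play $\mathbb Ef_j(\hat x)\le f_j(x^*)+G\rho$, so a deviation gains at most $2G\rho$.

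The number of rounds is at most $20\kappa(K+1)m$. Because $2\le n\le G/(\mu\rho)$, both $K/\kappa$ and $\ell$ are $O\big(\ln\frac{\kappa G}{\mu\rho}\big)$. The quantity rounded up in the definition of $m$ is $6\ell/(n\zeta^2)\ge1$, so $m\le C\kappa^6d^2\sigma^2\ell/(n\mu^2\rho^4)$. This gives (7). □

## APPENDIX II: PROOFS OF PROPOSITIONS 1 AND 2

In this appendix, $x_k$ denotes the $k$th coordinate of $x$.

*Proof of Proposition 1.* Let $h=5\rho/\sqrt d$. For $\theta\in\{-1,1\}^d$, give every agent the cost

$$f_\theta(x)=\mu h^2\sum_{k=1}^d\sqrt{1+(x_k/h-\theta_k)^2}.$$

This function is convex, $\mu$-smooth and $5\mu\rho$-Lipschitz, so Assumption 1 holds. The optimum is $x^*=\tau h\theta$, where $\tau$ solves $\tau=(1-\tau)/\sqrt{1+(1-\tau)^2}$. In particular, $\tau>2/5$.

Flipping one $\theta_k$ changes $f_\theta$ by at most $2\mu h^2$ everywhere. By the chain rule, the two laws of a $T$-round transcript have Kullback–Leibler divergence at most $2nT\mu^2h^4/\sigma^2$. If this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $\theta$, each event $\hat x_k\theta_k\le0$ then has probability at least $1/4$, and so

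$$\mathbb E\|\hat x-x^*\|^2\ge d\tau^2h^2/4>\rho^2 .$$

Therefore $T>\sigma^2/(4n\mu^2h^4)$, which is the stated bound. □

*Proof of Proposition 2.* The coordinate $x_1$ belongs to agent 1. All costs not specified below are zero.

For (a) and (b), let $f_1=-Gx_1/2$. Agent 1 can produce exactly the readings of an agent with cost $2f_1$. In (a) it doubles each reading, and in (b) it adds $f_1(a_t)$. It then follows the sincere strategy for $2f_1$. The first coordinate of the target moves up by $G/(2n\mu)$, so the gain is at least

$$\frac G2\Big(\frac12-\frac17\Big)\frac G{n\mu}\ge\frac{G^2}{49n\mu}.$$

For (c), let $(f_1,f_2)=-\frac G7x_1\cdot(1,7)$. Some rotation of the plane maps $(1,7)$ to $(5,5)$, and it preserves the law of the pair of noises. By rotating their readings, the two agents imitate sincere agents with costs $-\frac G7x_1\cdot(5,5)$. The first coordinate of the target moves up by $2G/(7n\mu)$, so $\mathbb E\hat x_1$ increases by at least $G/(7n\mu)$. Each agent gains at least $G^2/(49n\mu)$. □

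## APPENDIX III: PROOFS OF THEOREM 2 AND COROLLARY 2

After rescaling the costs, we may take $\sigma=1$ with standard Gaussian density $\varphi$. Let $\mathcal A$ be the class of entire functions $E$ satisfying $|E(s)|\le e^{(\operatorname{Im}s)^2/2}$. If $k:\mathbb R\to\mathbb C$ is measurable with $|k|\le1$, then

$$s\mapsto\int k(y)\varphi(y-s)\,dy\quad\text{belongs to }\mathcal A,\tag{10}$$

because $|\varphi(y-s)|=\varphi(y-\operatorname{Re}s)\,e^{(\operatorname{Im}s)^2/2}$.

The following lemma identifies the costs whose readings can be simulated without seeing the action.

**Lemma 7.** *Let $h,g\in\mathcal C$. Suppose that for every rational $\lambda$ there is $E_\lambda\in\mathcal A$ with $E_\lambda(h(x))=e^{\mathrm i\lambda g(x)-\lambda^2/2}$ on $X$. Then $g$ is an attenuation of $h$.*

*Proof.* If $h$ is constant, then $e^{\mathrm i\lambda g}$ is constant for all rational $\lambda$, so $g$ is constant.

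Otherwise $h(X)$ is a nondegenerate interval. The identity $E_\lambda E_{-\lambda}=e^{-\lambda^2}$ holds on this interval, and hence on $\mathbb C$. Thus $E_\lambda$ has no zeros, and $E_\lambda=e^{\mathrm i\psi_\lambda-\lambda^2/2}$ for an entire function $\psi_\lambda$. The continuous function $\psi_\lambda\circ h-\lambda g$ takes values in $2\pi\mathbb Z$ on the connected set $X$, so we may normalize it to be zero. With $\psi=\psi_1$, we get $g=\psi\circ h$. The identity theorem then gives $\psi_\lambda=\lambda\psi$.

The growth bound now reads

$$-\lambda\operatorname{Im}\psi(s)-\lambda^2/2\le(\operatorname{Im}s)^2/2 .$$

Letting $\lambda\to-\operatorname{Im}\psi(s)$ gives $|\operatorname{Im}\psi(s)|\le|\operatorname{Im}s|$. A harmonic function of linear growth is affine, so $\operatorname{Im}\psi(s)=w\operatorname{Im}s$ with $|w|\le1$. The entire function $\psi(s)-ws$ is then real-valued, and hence a real constant. □

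Fix a dense sequence $q_1,q_2,\dots$ in $X$ and an enumeration $\lambda_1,\lambda_2,\dots$ of the rationals. Products of copies of $\mathcal C$ carry the maximum metric.

**Lemma 8.** *For every $\epsilon>0$, the following holds for all large $N$. Let $h,g\in\mathcal C$ and $E_1,\dots,E_N\in\mathcal A$ satisfy*

$$\big|E_b(h(q_a))-e^{\mathrm i\lambda_bg(q_a)-\lambda_b^2/2}\big|\le3/N\qquad(a,b\le N).$$

*Then $(h,g)$ is within $\epsilon$ of a pair $(h^\circ,g^\circ)\in\mathcal C^2$ in which $g^\circ$ is an attenuation of $h^\circ$. If moreover $E_b(s)=e^{\mathrm i\lambda_bs-\lambda_b^2/2}$ for all $b$, then $\|h-g\|_\infty\le\epsilon$.*

*Proof.* Suppose that there are counterexamples with $N\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $(h,g)$ converges to some $(h^\circ,g^\circ)\in\mathcal C^2$. By Montel's theorem and a diagonal argument, we may assume that each $E_b$ converges locally uniformly to a member of $\mathcal A$.

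The limits satisfy the hypothesis of Lemma 7 at every $q_a$, and hence on $X$ by continuity. So $g^\circ$ is an attenuation of $h^\circ$. In the second case we also get $e^{\mathrm i\lambda h^\circ}=e^{\mathrm i\lambda g^\circ}$ for all rational $\lambda$, so $h^\circ=g^\circ$. Either conclusion contradicts the choice of the counterexamples. □

*Proof of Theorem 2.* Clearly (iii) implies (i).

*(i) implies (ii).* Let $g=wf_j+c$. Agent $j$ can replace each reading $y$ by $wy+c+\sqrt{1-w^2}\,\xi'$, with fresh standard Gaussian $\xi'$, and follow the sincere strategy for $g$. The output then has the law of sincere play at $(g,\mathbf f_{-j})$. Hence the inequality in (ii) holds up to $(1+2G)\delta$, for every $\delta>0$.

*(ii) implies (iii).* Fix $\epsilon>0$ and a large $N$. The protocol makes no announcements. In each of $T=N^6$ rounds it applies $q_{I_t}$, where the $I_t$ are independent and uniform on $\{1,\dots,N\}$. Each agent then reports a real number $R_{j,t}$, and a missing report counts as $0$. For $a,b\le N$, put

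$$\Gamma_j(a,b)=\frac NT\sum_{t=1}^T\mathbf 1\{I_t=a\}\,e^{\mathrm i\lambda_bR_{j,t}} .$$

Let $\tilde f_j$ be the first member $g$ of a fixed dense sequence in $\mathcal C$ such that

$$\big|\Gamma_j(a,b)-e^{\mathrm i\lambda_bg(q_a)-\lambda_b^2/2}\big|\le2/N\qquad(a,b\le N).$$

If there is none, let $\tilde f_j=0$. The output is drawn from $\Psi(\tilde{\mathbf f})$.

Consider any strategy of agent $j$. Given the past and the current reading $y$, its report is independent of $I_t$. Let $k_{b,t}(y)$ be the conditional mean of $e^{\mathrm i\lambda_bR_{j,t}}$. Let $E_b\in\mathcal A$ be the random function obtained from $k=\frac1T\sum_tk_{b,t}$ by (10).

The difference $\Gamma_j(a,b)-E_b(f_j(q_a))$ is an average of $T$ martingale differences, each with second moment at most $N$. By Chebyshev's inequality and a union bound, all $N^2$ of these differences have modulus at most $1/N$, except with probability $N^5/T=1/N$. Outside that event we have two conclusions.

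- The pair $(f_j,\tilde f_j)$ is within $\epsilon$ of a pair $(h^\circ,g^\circ)$ in which $g^\circ$ is an attenuation of $h^\circ$. This follows from Lemma 8 if a fitting $g$ exists. Otherwise it holds because $0$ is an attenuation of $f_j$.
- If $j$ forwards its readings, then $E_b(s)=e^{\mathrm i\lambda_bs-\lambda_b^2/2}$. Every $g$ close enough to $f_j$ fits, and Lemma 8 gives $\|\tilde f_j-f_j\|_\infty\le\epsilon$.

Under sincere play, $\tilde{\mathbf f}$ is therefore within $\epsilon$ of $\mathbf f$ with probability at least $1-n/N$. Since $\Psi$ is uniformly continuous and $X$ is bounded, the protocol $\delta$-approximates $\Psi$ for small $\epsilon$ and large $N$.

For dominance, let $J(h,g,\mathbf f_{-j})=\int h\,d\Psi(g,\mathbf f_{-j})$. This function is continuous on the compact set $\mathcal C^{n+1}$. Let $\omega$ be a modulus of continuity for it, valid for every $j$.

Fix any strategies of the other agents. Couple a sincere and a deviating run of agent $j$ by using the same actions, the same noises and the same private randomness for the others. They see nothing that depends on $j$'s reports, so $\tilde{\mathbf f}_{-j}$ is the same in both runs, and we omit it from the notation. Except with probability $2/N$, condition (ii) gives

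$$J(f_j,\tilde f_j^{\rm dev})\ge J(h^\circ,g^\circ)-\omega(\epsilon)\ge J(h^\circ,h^\circ)-\omega(\epsilon)\ge J(f_j,\tilde f_j^{\rm sin})-2\omega(2\epsilon).$$

The expected gain is thus at most $2\omega(2\epsilon)+4H/N$, which is below $\delta$ for small $\epsilon$ and large $N$. □

*Proof of Corollary 2.* We use the exponential rule of [14]. Let $Y$ be a finite $\delta/(3G)$-net of $X$, and let $\Psi(\mathbf f)$ give $x\in Y$ probability proportional to $e^{-\nu f(x)}$, where $\nu>0$. This rule is continuous. Its expected average cost is at most $\min_Xf+\delta/3+(\ln|Y|)/\nu$, which is at most $\min_Xf+2\delta/3$ for large $\nu$.

If $f_j$ is replaced by $wf_j+c$, the constant $c$ has no effect on the distribution, and

$$\frac d{dw}\,\mathbb E f_j=-\frac\nu n\operatorname{Var}(f_j)\le0 .$$

So $w=1$ is best for agent $j$ among all $w\le1$, and (ii) holds. Now apply (iii) with tolerance $\min\{\delta,\delta/(3G)\}$. □
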